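# How Many User Profiles Does a Linear Bandit Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can reduce exploration for a new user by studying the profiles of earlier users. We ask how many profiles $N$ are needed, in the worst case over populations and action sets, to match a linear bandit policy that knows the population. Suppose that preferences lie in the unit ball of $\mathbb R^D$, within distance $S\le1$ of a $K$-dimensional subspace, and that a session lasts $T$ rounds. For unit-variance Gaussian feedback and $(K+1)\ln T\ll S\sqrt T\ll D-K$, we prove a sharp threshold at
$$\ln N=\tfrac12S\sqrt T .$$
Below it, every method has excess regret $\Omega(ST)$. Above it, planning against the empirical distribution has excess regret at most $1/T$, however large $D$ is. For click feedback, with $S$ fixed, $K\ln T\ll T^{2/3}$ and $D-K\ge(ST)^{2/3}$, the critical value of $\ln N$ lies between $0.693(ST)^{2/3}$ and $0.700(ST)^{2/3}$. The results are asymptotic in $T$ and place no limit on computation.

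## 1. Introduction

A recommender system meets most of its users only briefly, and a short session cannot explore a large feature space. The system therefore relies on what it has learned about other people.

Yue, Hong & Guestrin (2012) formalized this as minimizing expected regret over a population, given profiles sampled independently from it. Their method extracts a coarse subspace from the profiles (LearnU) and concentrates exploration there (CoFineUCB). What remains expensive is the residual, the part of a user's preferences outside the subspace. If the subspace is known and residuals have norm at most $S$, then regret $\tilde O(K\sqrt T+ST)$ is attainable (Jun et al., 2019).

However, a subspace is a crude summary of a population. Residuals may have structure of their own, and a policy that knew this structure could sometimes avoid almost all of the $ST$ term. One might hope to recover this gain with a deeper hierarchy, a mixture model, or a policy trained directly on the profiles.

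We determine how much data this takes. With Gaussian feedback and $(K+1)\ln T\ll S\sqrt T\ll D-K$, the worst-case requirement is $\exp((\frac12+o(1))S\sqrt T)$ profiles. The condition on $D$ describes the regime where the hierarchy is useful, since $ST$ is then well below the $D\sqrt T$ cost of full exploration. The lower bound holds with one fixed action set, even for a learner that is also given $N$ bits of advice about the population. The upper bound needs no smoothness of the population and does not depend on $D$.

The answer also depends on the kind of feedback. For clicks, with fixed $S$ and analogous conditions on the dimensions, $\sqrt T$ becomes $T^{2/3}$. We locate the leading constant in that case to within one percent.

## 2. The Learning Problem

Known compact action sets $\mathcal X_1,\dots,\mathcal X_T$ lie in the unit ball of $\mathbb R^D$. A user $w$ is drawn from a population $\mathcal W$ on the unit ball. In round $t$, a possibly randomized policy $\pi$ chooses $x_t\in\mathcal X_t$ using the past and observes a reward $y_t$. We consider two models:

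- **Gaussian feedback:** $y_t=w^\top x_t+\xi_t$, with independent $\xi_t\sim N(0,1)$.
- **Click feedback:** $y_t\sim\mathrm{Bernoulli}(w^\top x_t)$. Here every user must satisfy $w^\top x\in[0,1]$ for every offered action.

Let $V(\pi,\mathcal W)=E\sum_ty_t$. The expected regret is
$$R_T(\pi,\mathcal W)=E\sum_{t=1}^T\max_{x\in\mathcal X_t}w^\top x-V(\pi,\mathcal W),$$
and its infimum over policies is the Bayes regret $R_T^*(\mathcal W)$.

A *learner* receives exact profiles $w_1^*,\dots,w_N^*$, drawn i.i.d. from $\mathcal W$, and returns a policy $\hat\pi$. Its *excess regret* is $E\,R_T(\hat\pi,\mathcal W)-R_T^*(\mathcal W)$. LearnU followed by CoFineUCB is one such learner.

## 3. Hierarchical Populations

For $0<S\le1$, call $\mathcal W$ *$(K,S)$-hierarchical* if its support lies within distance $S$ of some $K$-dimensional subspace. Taking $K=0$ and $S=1$ allows every population. We study
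$$\mathcal E=\sup_{\mathcal X_1,\dots,\mathcal X_T}\ \inf_{\text{learner}}\ \sup_{(K,S)\text{-hierarchical }\mathcal W}\big[E\,R_T(\hat\pi,\mathcal W)-R_T^*(\mathcal W)\big].$$

To see what makes this large, suppose that readers belong to many small communities. Each community has a *signature*, a pattern of mild preferences that can be recognized within one session. Each also has a *private taste*, a strong preference that is too high-dimensional to learn within one session. A policy that knows the population reads the signature and looks up the taste. A learner can do this only for communities that it has seen.

The question is then how many signatures fit inside a residual of norm $S$. Our upper bounds show that other kinds of population are essentially no harder.

## 4. Algorithm & Main Results

The upper bounds use the following learner, which need not know $K$, $S$ or the subspace.

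> **Algorithm 1** Empirical planning
>
> 1. Let $\hat{\mathcal W}$ be uniform on $w_1^*,\dots,w_N^*$.
> 2. Return $\hat\pi$ with $V(\hat\pi,\hat{\mathcal W})\ge\sup_\pi V(\pi,\hat{\mathcal W})-T^{-2}$.

The values of policies are bounded, equicontinuous functions of $w$. Step 2 can therefore search a fixed finite list of policies, and the selection is measurable.

In the theorems, $T\to\infty$ and the other parameters may depend on $T$.

**Theorem 1 (Gaussian feedback).** *Suppose that $S\sqrt T\to\infty$.*

*(a) If $(K+1)\ln T=o(S\sqrt T)$ and $\liminf\frac{\ln N}{S\sqrt T}>\frac12$, then Algorithm 1 gives $\mathcal E\le1/T$ for all large $T$ and every $D$.*

*(b) If $\frac{D-K}{S\sqrt T}\to\infty$ and $\limsup\frac{\ln N}{S\sqrt T}\le\frac\alpha2$ for some $\alpha\in[0,1)$, then*
$$\liminf\frac{\mathcal E}{ST}\ \ge\ \sup_{\alpha^2<\tau<1}(1-\tau)\sqrt{1-\alpha^2/\tau}\ >\ 0 .$$
*This holds with the same finite action set in every round.*

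For clicks, define
$$c_*=\max_{\kappa>0}\frac{\ln(1+\kappa)}{\kappa^{2/3}}=0.6995\ldots$$

**Theorem 2 (Click feedback).** *Fix $S\in(0,1]$.*

*(a) If $K\ln T=o(T^{2/3})$ and $\liminf\frac{\ln N}{(ST)^{2/3}}>c_*$, then Algorithm 1 gives $\mathcal E\le1/T$ for all large $T$ and every $D$.*

*(b) If $D-K\ge(ST)^{2/3}$ and $\limsup\frac{\ln N}{(ST)^{2/3}}<\ln2=0.6931\ldots$, then $\liminf\mathcal E/T>0$. This holds with finite action sets that change once.*

Both lower bounds remain true if the learner is told the subspace and receives $N$ bits of advice computed from $\mathcal W$.

Far below the threshold, the entire residual term is lost.

**Corollary 1.** *In the setting of Theorem 1(b), suppose that $\ln N=o(S\sqrt T)$. There is a fixed action set on which every learner has regret at least $(1-o(1))ST$ for some $(K,S)$-hierarchical population whose Bayes regret is $o(ST)$.*

In particular, no additional levels or reshaping learned from that many profiles can remove the $ST$ term.

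The upper bounds rest on two lemmas. For a transcript $h=(x_1,y_1,\dots,x_T,y_T)$, write
$$F_w(h)=\prod_tf(y_t-w^\top x_t).$$
Here $f$ is the standard normal density for Gaussian feedback, and $f(r)=1-|r|$ for clicks. Let $\nu^\pi$ be the measure formed from the action kernels of $\pi$ and Lebesgue or counting measure on rewards. The transcript law $P_w^\pi$ has density $F_w$ with respect to $\nu^\pi$. Let $P^\pi_{\mathcal W}$ be its average over $\mathcal W$.

A *forecaster* is a function $0<Q(h)\le1$ with $\int Q\,d\nu^\pi=1$ for every $\pi$.

**Lemma 1.** *Let $0<\epsilon\le1/3$ and $B\ge0$. Suppose that a forecaster satisfies*
$$P_w^\pi\big(F_w>e^BQ\big)\le\epsilon\quad\text{for all }\pi\text{ and all }w\in\operatorname{supp}\mathcal W.\tag{1}$$
*If $N\ge6(B+2)^2(T/\epsilon)^8e^B$, then with probability at least $1-\epsilon$ over the profiles,*
$$\sup_\pi\mathrm{TV}\big(P^\pi_{\mathcal W},P^\pi_{\hat{\mathcal W}}\big)\le9\epsilon .$$

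Thus even a policy designed after inspecting the sample cannot distinguish a new user from a randomly chosen stored one.

**Lemma 2.** *Fix $\gamma>0$, and assume the conditions on $K$ and $S$ in part (a) of the relevant theorem. For all large $T$, every $(K,S)$-hierarchical population satisfies (1) with $\epsilon=T^{-6}$ and*
$$B=(\tfrac12+\gamma)S\sqrt T\ \ \text{(Gaussian)},\qquad B=(c_*+\gamma)(ST)^{2/3}\ \ \text{(clicks)}.$$

Appendix A proves these lemmas and both upper bounds.

## 5. Constructing Hard Populations

We now make the example of Section 3 precise. Fix signatures $a_1,\dots,a_M$ and an amplitude $\beta$. Draw $v_1,\dots,v_M$ independently and uniformly from $\mathcal C_n=\{\pm n^{-1/2}\}^n$, and let $\mathcal W$ be uniform on the vectors $(a_i,\beta v_i)$. Users and actions have zero coarse coordinates, which we omit.

Let $I$ be the new user's index and $z_t$ the last $n$ coordinates of $x_t$.

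**Lemma 3.** *Suppose that, at every offered action, changing the private taste within $\mathcal C_n$ changes the feedback law by a KL divergence of at most $\chi$ times the squared change in its mean. If $N\le M$, then every learner with $N$ profiles and $N$ bits of advice satisfies, on average over the construction,*
$$E[v_I^\top z_t]\le\frac{2\beta\sqrt{\chi T}}n+4\sqrt{N/M}\qquad\text{for every }t .$$

The main task is to design as many recognizable signatures as possible.

**Lemma 4.** *For every $\gamma\in(0,\frac12)$ there is a $C$ with the following property. Let $0<A\le1$, and let $T_0$ be an integer with $A\sqrt{T_0}\ge C$. In dimension at most $CA\sqrt{T_0}$, there are*
$$M\ge\exp\big((\tfrac12-\gamma)A\sqrt{T_0}\big)$$
*signatures of norm at most $A$, and finitely many actions of norm at most one, called probes, such that:*

1. *$|a_i^\top x|\le\gamma A$ for every signature $a_i$ and probe $x$;*
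2. *under Gaussian feedback, one policy using $T_0$ probes identifies each signature with probability at least $1-\gamma$.*

Adaptive probing is essential here. For a fixed design $X$ and a prior with second moment $\Sigma$, the mutual information is at most $\frac12\sum_j\ln(1+\sigma_j^2)$, where $\sigma_j$ are the singular values of $\Sigma^{1/2}X$. These sum to at most $A\sqrt{T_0}$, and $\ln(1+\sigma^2)\le0.805\sigma$. A fixed design therefore yields at most $0.403A\sqrt{T_0}$ nats.

Our signatures reach $\frac12$ by using a deep coarse-to-fine structure. Each describes a latent point at many resolutions. As the estimate of that point improves, the policy moves to finer resolutions, which keeps its signal from weakening.

For clicks, a simpler construction suffices. A signature stores $L$ signs, each of magnitude $A/\sqrt L$. A small offset makes a click impossible when a sign is guessed wrongly, so one click reveals one sign. Each click takes about $\sqrt L/A$ rounds, which gives $L\approx(AT_0)^{2/3}$.

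Appendix B proves Lemmas 3 and 4 and both lower bounds.

## 6. Related Work

Meta-learning a bandit prior has been analyzed for parametric families (Kveton et al., 2021; Simchowitz et al., 2021). The latter authors also bound sensitivity to general priors in terms of their total variation distance. That bound does not apply usefully here, because an empirical distribution is at distance one from any atomless population.

The closest work asks how many training tasks suffice for near-Bayes-optimal reinforcement learning. The general bound of Tamar et al. (2022) is exponential in the horizon. Rimon et al. (2022) assume a Hölder density and obtain bounds exponential in the dimension of the prior. They also analyze empirical planning for finite task sets. For linear bandits, our bounds are subexponential in $T$, independent of $D$, and matched by lower bounds up to the stated gap for clicks.

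Lemma 1 is a form of soft covering (Wyner, 1975; Han & Verdú, 1993). We need it to hold simultaneously for all adaptive policies, and obtain this from PAC-Bayes analysis with Gaussian perturbations (Langford & Shawe-Taylor, 2002; Catoni, 2007).

The exponents have precedents in online prediction. Our Gaussian forecaster is gradient descent, with the potential argument of Cesa-Bianchi et al. (1996). Wu et al. (2022) show that the minimax log-loss regret of the class $|w^\top x|$ is $T^{2/3}$ up to logarithms. Since these quantities enter our bounds through an exponential, we need their leading constants under well-specified feedback.

The policy in Lemma 4 follows the successive refinement idea of Schalkwijk & Kailath (1966). Their transmitter amplifies the current error, whereas our user is a fixed vector. We obtain the amplification from Fourier features (Rahimi & Recht, 2007) at many bandwidths. Lemma 3 combines the usual hypercube argument (Dani et al., 2008) with independent labels on unseen subpopulations, a device also used in work on memorization (Feldman, 2020).

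## 7. Conclusion

In the high-dimensional regime studied here, the residual norm of a feature hierarchy determines the worst-case number of profiles needed for Bayes-optimal recommendation. Its logarithm is $(\frac12+o(1))S\sqrt T$ for Gaussian feedback and of order $(ST)^{2/3}$ for clicks. We have not determined the exact constant for clicks or the exact excess regret below the threshold.

## A. Proofs of the Upper Bounds

### A.1. A uniform inequality

Write $P$ for expectation over a random vector $z$ with $\|z\|\le1$, and $P_N$ for the average over $N$ independent copies.

**Lemma 5.** *Let $G:\mathbb R^k\to(0,1]$ have $\Gamma$-Lipschitz logarithm, let $g_\Theta(z)=G(\Theta z)$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, all matrices $\Theta$ satisfy*
$$P_Ng_\Theta\ge(1-3\epsilon)Pg_\Theta-\frac{k\Gamma^2\|\Theta\|_F^2/(2\epsilon^2)+\ln(1/\epsilon)}{\epsilon N}.$$

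*Proof.* By rescaling, assume $\Gamma=1$. Let $Z$ have independent $N(0,\epsilon^2/k)$ entries, and let $\rho_\Theta$ be the law of $\Theta+Z$. Then $\mathrm{KL}(\rho_\Theta\|\rho_0)=k\|\Theta\|_F^2/(2\epsilon^2)$.

For fixed $z$ we have $E\|Zz\|\le\epsilon$, and Gaussian concentration gives $Ee^{\|Zz\|}\le e^{\epsilon+\epsilon^2/(2k)}$. Using Jensen's inequality for the lower bound,
$$e^{-\epsilon}g_\Theta(z)\le E_Z\,g_{\Theta+Z}(z)\le e^{3\epsilon/2}g_\Theta(z).\tag{2}$$

Set $U(\Theta)=N[(1-e^{-\epsilon})Pg_\Theta-\epsilon P_Ng_\Theta]$. Since $e^{-\epsilon g}\le1-(1-e^{-\epsilon})g$ on $[0,1]$, we have $Ee^{U(\Theta)}\le1$. Hence $\int e^U d\rho_0\le1/\epsilon$ with probability at least $1-\epsilon$. On this event, the Donsker–Varadhan inequality gives
$$\int U\,d\rho_\Theta\le\mathrm{KL}(\rho_\Theta\|\rho_0)+\ln(1/\epsilon)\quad\text{for every }\Theta .$$
By (2) and $1-e^{-\epsilon}\ge\epsilon e^{-\epsilon/2}$, the left side is at least $\epsilon N(e^{-3\epsilon/2}Pg_\Theta-e^{3\epsilon/2}P_Ng_\Theta)$. Rearranging proves the claim. ∎

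### A.2. Proof of Lemma 1

Let $\Lambda=T/\epsilon\ge3$. We first replace $f$ by a majorant $\bar f$ whose logarithm is $\Lambda$-Lipschitz.

- For clicks, take $\bar f(r)=\max\{1-|r|,1/\Lambda\}$.
- For Gaussian feedback, take $\bar f=f$ on $[-\Lambda,\Lambda]$ and $\bar f(r)=f(\Lambda)e^{-\Lambda(|r|-\Lambda)}$ elsewhere.

This adds mass at most $1/\Lambda$ in each round. The corresponding product $\bar F_w\ge F_w$ therefore satisfies
$$\int(\bar F_w-F_w)\,d\nu^\pi\le(1+1/\Lambda)^T-1\le2\epsilon.\tag{3}$$

For each transcript define $g_h(w)=\min\{1,\bar F_w(h)/(e^BQ(h))\}$. This equals $G(\Theta_hz)$, where $z=(1,w)/\sqrt2$,
$$G(r_0,\dots,r_T)=\min\Big\{1,\ e^{r_0}\prod_{t=1}^T\bar f(r_t)\Big\},$$
and $\Theta_h$ has rows $\sqrt2(-B-\ln Q(h),0)$ and $\sqrt2(y_t,-x_t)$. Lemma 5 applies with $k=T+1$ and $\Gamma=\Lambda\sqrt k$.

Consider the set of transcripts
$$\mathcal H=\Big\{h:\ \sum_ty_t^2\le2\Lambda,\quad B+\ln Q(h)\ge-2\Lambda\Big\}.$$
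On $\mathcal H$ we have $\|\Theta_h\|_F^2\le\frac52(B+2)^2\Lambda^2$. The error term in Lemma 5 is then at most $6(B+2)^2\Lambda^6/(\epsilon N)\le\epsilon e^{-B}$. Define
$$J(h)=\mathbf 1_{\mathcal H}(h)\,E_{w\sim\mathcal W}\big[F_w(h)\mathbf 1\{F_w(h)\le e^BQ(h)\}\big].$$
Multiplying the conclusion of Lemma 5 by $e^BQ(h)$ shows that, with probability at least $1-\epsilon$,
$$E_{\hat{\mathcal W}}\bar F_w(h)\ge(1-3\epsilon)J(h)-\epsilon Q(h)\quad\text{for all }h.\tag{4}$$
This event does not involve a policy.

Now fix any $\pi$. Under $P_w^\pi$, both $\sum_ty_t^2$ and $-\ln F_w$ are nonnegative with mean at most $2T$. Each exceeds $2\Lambda$ with probability at most $\epsilon$. Together with (1), this gives $\int J\,d\nu^\pi\ge1-3\epsilon$. By (4),
$$E_{\mathcal W}F_w-E_{\hat{\mathcal W}}F_w\le\big[E_{\mathcal W}F_w-(1-3\epsilon)J\big]+\epsilon Q+E_{\hat{\mathcal W}}(\bar F_w-F_w).$$
The three terms on the right are nonnegative. Their integrals are at most $6\epsilon$, $\epsilon$ and, by (3), $2\epsilon$. Integrating the positive part of the left side proves the lemma. ∎

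### A.3. Proof of Lemma 2

Take a $1/T$-net, of size at most $(3T)^K$, of the unit ball of the coarse subspace. Every user is within $\bar S=S+1/T$ of some net point $c$. We build a forecaster $Q_c$ for each point and let $Q$ be their average. This adds at most $K\ln(3T)$ to the log-likelihood ratio, which is of lower order.

Since $\gamma$ is arbitrary, it suffices to take $\gamma\le1/4$ and show that $\ell=\ln(F_w/Q_c)\le(1+o(1))B$ with probability at least $1-\epsilon$.

**Gaussian feedback.** Let $\eta=\bar S/\sqrt T$, which is at most $\gamma$ for large $T$. Start from $\hat w_1=c$, forecast $N(\hat w_t^\top x_t,1)$, and update
$$\hat w_{t+1}=\hat w_t+\eta(y_t-\hat w_t^\top x_t)x_t.$$
Put $\delta_t=(w-\hat w_t)^\top x_t$, $\Delta=\sum\delta_t^2$, $Z=\sum\delta_t\xi_t$ and $\Xi=\sum\xi_t^2$. Then $\ell=\Delta/2+Z$. Telescoping $\|w-\hat w_t\|^2$ gives
$$0\le\bar S^2-2\eta(\Delta+Z)+\eta^2(\Delta+2Z+\Xi),$$
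that is,
$$(4-2\eta)\ell\le\bar S^2/\eta+\eta\Xi+2Z.\tag{5}$$

Let $u=\ln(2/\epsilon)$. The variable $e^{\gamma Z-\gamma^2\Delta/2}$ has mean one, and $\Pr(\Xi>T+2\sqrt{Tu}+2u)\le e^{-u}$ (Laurent & Massart, 2000). So with probability at least $1-\epsilon$,
$$Z\le\gamma(\ell-Z)+u/\gamma,\qquad\Xi\le(1+\gamma)T+3u/\gamma .$$
If $\ell\ge0$, the first inequality gives $Z\le\gamma\ell+u/\gamma$. Substituting into (5),
$$\ell\le\frac{(2+\gamma)\bar S\sqrt T+3u/\gamma}{4(1-\gamma)}\le(\tfrac12+\gamma)\bar S\sqrt T+u/\gamma .$$
The last term is $O(\ln T)=o(S\sqrt T)$.

**Click feedback.** Let $a=(\bar S^2/T)^{1/3}$ and $\eta=3a^2/(2c_*)$, and start from $\hat w_1=c$. We describe one round and drop its index.

Project the iterate onto the slab $\{w':0\le w'^\top x\le1\}$, which contains $w$. Call the result $\hat w$, and put $u=\hat w^\top x$ and $q=w^\top x$. If $u>1/2$, replace $(y,q,u,x)$ by $(1-y,1-q,1-u,-x)$ in what follows. This preserves the identity $(w-\hat w)^\top x=q-u$.

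Forecast $y=1$ with probability $p=\max\{u,1/T\}$. Let $\kappa>0$ solve $p^2\kappa(1+\kappa)=\eta$, and set
$$\bar p=(1+\kappa)p,\qquad\lambda=\ln(1+\kappa)-\frac\kappa{2(1+\kappa)},\qquad g=\frac y{\bar p}-\frac{1-y}{1-p}+\lambda .$$
The next iterate is $\hat w+\frac\eta{1+\gamma}gx$. For large $T$ we have $\bar p\ge\sqrt\eta$ and $0\le\lambda\le\ln(1+T)$.

This round's contribution to $\ell$ is at most
$$\lambda p+\lambda(y-q)+\Big[g(q-p)-\frac{\eta y}{2\bar p^2}\Big].\tag{6}$$
Indeed, for $y=1$, expression (6) equals $\ln(\bar p/p)+q/\bar p-1\ge\ln(q/p)$. For $y=0$, it equals $\frac{1-q}{1-p}-1\ge\ln\frac{1-q}{1-p}$.

We sum the three terms separately. With $r=p\kappa^{2/3}$, the first satisfies
$$\lambda p=p\ln(1+\kappa)-\frac{p^3\kappa^2}{2\eta}\le c_*r-\frac{r^3}{2\eta}\le\tfrac23c_*a .$$
By Azuma's inequality, the second sums to at most $\ln(1+T)\sqrt{2T\ln(1/\epsilon)}=o(T^{2/3})$ with probability at least $1-\epsilon$.

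For the third, telescoping the squared distance to $w$ gives
$$\sum_t\Big[g(q-u)-\frac{\eta g^2}{2(1+\gamma)}\Big]\le\frac{(1+\gamma)\bar S^2}{2\eta}.$$
Moreover, $\sum_t|g||p-u|=O(T^{1/3})$, and
$$\frac{g^2}{1+\gamma}\le\frac y{\bar p^2}+\frac{(2+\ln(1+T))^2}\gamma .$$
The third term therefore sums to at most $(1+\gamma)\bar S^2/(2\eta)+O(T^{1/3}\ln^2T)$.

Since $aT=\bar S^2/a^2=(\bar ST)^{2/3}$, we obtain $\ell\le(1+\gamma/3)c_*(\bar ST)^{2/3}+o(T^{2/3})$. ∎

### A.4. Proof of Theorems 1(a) and 2(a)

Take $\epsilon=T^{-6}$. Lemma 1 requires $\ln N\ge B+O(\ln T)$, which holds by Lemma 2 for small enough $\gamma$.

Under either transcript law, $Ey_t^2\le2$. On the event of Lemma 1, Cauchy–Schwarz bounds the difference between the two means of $y_t$ by $\sqrt{4\cdot18\epsilon}\le9\sqrt\epsilon$, for every policy. The excess regret of Algorithm 1 is thus at most
$$18T\sqrt\epsilon+T^{-2}+2T\epsilon\le1/T$$
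for large $T$. ∎

## B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 3

Give the learner the indices of its profiles as well. Conditional on these indices and profiles, the unseen $v_i$ are independent and uniform. Their mutual informations with the advice therefore sum to at most $N\ln2$.

Consider the joint law of the learner's input, $I$ and $v_I$. By Pinsker's and Jensen's inequalities, replacing $v_I$ with an independent uniform $v\in\mathcal C_n$ changes this law by at most
$$N/M+\sqrt{N\ln2/(2M)}\le2\sqrt{N/M}$$
in total variation. The expectation in the lemma changes by at most twice this amount.

After the replacement, condition on the input and on $I$. Write $v=\sigma/\sqrt n$. Fix all signs except $\sigma_j$, and let $p_\pm$ be the two transcript densities. Then
$$E\big[E[\sigma_j\mid h,\sigma_{-j}]^2\,\big|\,\sigma_{-j}\big]=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .$$
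The last integral is at most either KL divergence, and hence at most their average. By the chain rule, the expectation of that average is at most $(4\chi\beta^2/n)\sum_tEz_{t,j}^2$.

Summing over $j$ and applying Jensen's inequality gives $E\|E[v\mid h]\|^2\le4\chi\beta^2T/n^2$. Since $z_t$ is part of $h$ and has norm at most one, the claim follows. ∎

### B.2. Proof of Lemma 4

For a small constant $s\in(0,1/8)$, define
$$J=\lceil s^{-2}\rceil,\qquad\rho_k^2=(1-s+5s^2)^k,\qquad H=\ln(1/\rho_J^2),$$
$$\omega_0=s/2,\qquad\omega_1=2/(s\rho_J^2),\qquad L=\ln(\omega_1/\omega_0).$$
As $s\to0$, each of $H$, $L$ and $Js$ is $(1+o(1))/s$. Let
$$d=\Big\lfloor A\sqrt{T_0/((1+s)JsL)}\Big\rfloor,$$
and choose $\zeta\in(0,\gamma/2)$ so that
$$(2\sqrt L+1)\zeta\le\rho_J\big(\sqrt{1-s+5s^2}-\sqrt{1-s+4s^2}\big).\tag{7}$$
Implicit constants below depend only on $s$ and $\zeta$.

**Features.** Let $\omega$ have density $1/(L\omega)$ on $[\omega_0,\omega_1]$, and independently let $g\sim N(0,I_d)$. Regard square-integrable complex random variables as a real Hilbert space, with inner product $\operatorname{Re}E[X\bar Y]$. For $\theta,\mu,u\in\mathbb R^d$ and $\rho>0$, set
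$$\Phi(\theta)=e^{\mathrm i\sqrt\omega\,g^\top\theta},\qquad\Psi(\mu,\rho,u)=\mathrm i\,(g^\top u)\,\rho\sqrt{L\omega}\,e^{-\omega\rho^2/2}\,\Phi(\mu).$$
Then $\|\Phi(\theta)\|=1$, the map $\Psi$ is linear in $u$, and
$$\|\Psi\|^2=\|u\|^2\int_{\omega_0}^{\omega_1}\rho^2e^{-\omega\rho^2}d\omega\le\|u\|^2.$$

Write $r=\|\theta-\mu\|$. The identity $E[(g^\top u)\sin(g^\top z)]=(u^\top z)e^{-\|z\|^2/2}$ gives
$$\langle\Phi(\theta),\Psi(\mu,\rho,u)\rangle=\Gamma\,\frac{u^\top(\theta-\mu)}{\rho\sqrt L},\qquad\Gamma=\rho^2\int_{\omega_0}^{\omega_1}e^{-\omega(r^2+\rho^2)/2}d\omega.\tag{8}$$
Since $\Gamma\le2\rho^2/(r^2+\rho^2)$, this inner product is at most $L^{-1/2}$ in absolute value for unit $u$. If $r\le\rho$ and $\rho_J\le\rho\le1$, then also
$$1-s\le e^{-s/2}-e^{-2/s}\le\Gamma\le2.\tag{9}$$

**Reducing the dimension.** Let $\theta_1,\dots,\theta_M$ be a maximal $3\rho_J$-separated subset of the unit ball of $\mathbb R^d$. Comparing volumes gives $(3\rho_J)^{-d}\le M\le e^{O(d)}$.

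Take a $\zeta$-net $\mathcal N$ of the ball containing $0$, and a $\frac12$-net $\mathcal S$ of the unit sphere containing the coordinate vectors. Both can have size $e^{O(d)}$. Consider the $e^{O(d)}$ vectors $\Phi(\theta_i)$ and $\Psi(\mu,\rho_k,u)$, for $\mu\in\mathcal N$, $0\le k<J$ and $u\in\mathcal S$.

We use the lemma of Johnson & Lindenstrauss (1984) in its inner product form. Any $R\ge2$ vectors in a Hilbert unit ball admit a linear map to dimension $O(\zeta^{-2}\ln R)$ that keeps them in the unit ball and changes their inner products by at most $\zeta$. Let $\Pi$ be such a map for our vectors. Its range has dimension $O(d)$.

The signatures are $a_i=A\,\Pi\Phi(\theta_i)$, and the probes are $\Pi\Psi(\mu,\rho_k,e_j)$. Every probe has mean reward at most $A(L^{-1/2}+\zeta)$ in absolute value. For a user with latent point $\theta$, the $d$ probes at $(\mu,\rho_k)$ have mean vector
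$$A\Big(\frac{\Gamma(\theta-\mu)}{\rho_k\sqrt L}+\varepsilon\Big).$$
By linearity, $|u^\top\varepsilon|\le\zeta$ for all $u\in\mathcal S$. Hence $\|\varepsilon\|\le2\zeta$.

**The policy.** Start with $\mu_0=0$. In stage $k=0,\dots,J-1$, play each of the $d$ probes at $(\mu_k,\rho_k)$ exactly $\lceil sLd/A^2\rceil$ times, and let $Y$ be the vector of average rewards. Form
$$\mu'=\mu_k+s\rho_k\sqrt L\,Y/A.$$
Project $\mu'$ onto the unit ball and round it to $\mathcal N$ to obtain $\mu_{k+1}$.

For large $d$, this takes at most $(1+s)JsLd^2/A^2\le T_0$ rounds. Spend any remaining rounds on an arbitrary probe.

Suppose that $\|\theta-\mu_k\|\le\rho_k$, which holds for $k=0$. Then
$$\theta-\mu'=\big[(1-s\Gamma)(\theta-\mu_k)-\sigma Z\big]-s\rho_k\sqrt L\,\varepsilon,$$
where $Z\sim N(0,I_d)$ is independent of the past and $\sigma^2\le s\rho_k^2/d$. By (9), the squared norm of the bracket has mean at most
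$$\big((1-s+s^2)^2+s\big)\rho_k^2\le(1-s+3s^2)\rho_k^2,$$
and its variance is at most $6\rho_k^4/d$. It therefore exceeds $(1-s+4s^2)\rho_k^2$ with probability at most $6/(s^4d)$.

Otherwise, (7) absorbs both $\varepsilon$ and the rounding, so $\|\theta-\mu_{k+1}\|\le\rho_{k+1}$. With probability at least $1-6J/(s^4d)$, the true $\theta$ is thus the unique $\theta_i$ within $\rho_J$ of $\mu_J$.

**Counting.** We have $\ln M\ge d(H/2-\ln3)$, and
$$\frac{H/2-\ln3}{\sqrt{(1+s)JsL}}\to\frac12\qquad(s\to0).$$
Fix $s$ so that this ratio exceeds $(1-\gamma)/2$ and $L^{-1/2}\le\gamma/2$. Taking $C$ large then makes $d$ large enough for all the claims. ∎

### B.3. Proof of Theorem 1(b) and Corollary 1

Fix $\tau\in(\alpha^2,1)$ and $a\in(\alpha/\sqrt\tau,1)$. Take $\gamma$ small enough that $(1-2\gamma)a\sqrt\tau>\alpha$. Apply Lemma 4 with $A=aS$ and $T_0=\lfloor\tau T\rfloor$. Then $N/M\to0$.

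The signatures occupy $O(S\sqrt T)$ of the $D-K$ residual coordinates. Use the other $n$ coordinates for private tastes, with $\beta=S\sqrt{1-a^2}$. Every user has norm at most $S$, and $n/(S\sqrt T)\to\infty$. In each round, offer the actions $(x,0)$ for probes $x$ and $(0,v)$ for $v\in\mathcal C_n$.

A policy that knows $\mathcal W$ spends $T_0$ rounds estimating $I$, then plays the corresponding taste. Its value is at least
$$(1-\tau)(1-2\gamma)\beta T-\gamma ST.\tag{10}$$
By Lemma 3 with $\chi=1/2$, any learner has average value at most $\gamma ST+o(ST)$. For some realization of the population, its excess regret is therefore at least
$$\big[(1-\tau)(1-2\gamma)\sqrt{1-a^2}-2\gamma-o(1)\big]ST.$$
Letting $\gamma\to0$ and $a\downarrow\alpha/\sqrt\tau$ proves Theorem 1(b).

When $\alpha=0$, we may let $a$, $\tau$ and $\gamma$ tend to zero sufficiently slowly with $T$. Then (10) and the excess regret are both at least $(1-o(1))ST$. No action has mean reward above $S$, so the Bayes regret is $o(ST)$. This proves Corollary 1. ∎

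### B.4. Proof of Theorem 2(b)

Choose $r\in(0,1)$ with $r^{4/3}\ln2>\limsup\ln N/(ST)^{2/3}$. Set
$$A=rS,\qquad\beta=S\sqrt{(1-r^2)/2},\qquad L=\lfloor(r^2ST)^{2/3}\rfloor,\qquad n=D-K-L-1.$$
Then $n/\sqrt T\to\infty$. Use the $M=2^L$ signatures $(\beta,Ab/\sqrt L)$, for $b\in\{\pm1\}^L$, and private tastes of amplitude $\beta$. Every user has norm $S$, and $N/M\to0$.

For the first $\lceil(1+r)T/2\rceil$ rounds, offer the probes
$$(\sin\vartheta,\ \pm\cos\vartheta\,e_j,\ 0),\qquad\vartheta=\arctan\frac A{\beta\sqrt L}.$$
Their click probabilities are $(1\pm b_j)A\cos\vartheta/\sqrt L$, which are nonnegative and $o(1)$.

In the remaining rounds, offer $(\frac45,0,\frac35v)$ for $v\in\mathcal C_n$. These actions have click probabilities in $[\beta/5,7\beta/5]\subset(0,1)$. Lemma 3 therefore applies with a constant $\chi$. On average, any learner earns at most $\frac45\beta+o(1)$ per round in this second phase.

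A policy that knows $\mathcal W$ treats the coordinates $j$ in turn. It probes with a random sign until it receives a click, which reveals $b_j$. The time needed is a sum of $L$ independent geometric variables, with mean
$$\frac{L^{3/2}}{A\cos\vartheta}=(r+o(1))T$$
and standard deviation $O(T/\sqrt L)$. With probability $1-o(1)$, the policy identifies $b$ during the first phase. It then earns $\frac75\beta$ per round.

The average excess regret of every learner is therefore at least $\big(\frac3{10}\beta(1-r)-o(1)\big)T$, and some realization of the population attains this bound. ∎

## References

Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.

Cesa-Bianchi, N., Long, P., and Warmuth, M. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

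Feldman, V. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Information Theory*, 1993.

Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

Jun, K.-S., Willett, R., Wright, S., and Nowak, R. Bilinear bandits with low-rank structure. *ICML*, 2019.

Kveton, B., et al. Meta-Thompson sampling. *ICML*, 2021.

Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. *NIPS*, 2002.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

Rimon, Z., Tamar, A., and Adler, G. Meta reinforcement learning with finite training tasks: a density estimation approach. *NeurIPS*, 2022.

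Schalkwijk, J. and Kailath, T. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Information Theory*, 1966.

Simchowitz, M., et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

Tamar, A., Soudry, D., and Zisselman, E. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. *AAAI*, 2022.

Wu, C., Heidari, M., Grama, A., and Szpankowski, W. Precise regret bounds for log-loss via a truncated Bayesian algorithm. *NeurIPS*, 2022.

Wyner, A. The common information of two dependent random variables. *IEEE Trans. Information Theory*, 1975.

Yue, Y., Hong, S. A., and Guestrin, C. Hierarchical exploration for accelerating contextual bandits. *ICML*, 2012.
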